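\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newcommand{\qed}{\rule{7pt}{7pt}}
\newcommand{\proofof}[1]{\smallskip\par\noindent{\sl Proof of #1}:\enspace}
\newenvironment{proof}{\noindent {\it Proof\/}:}{$\qed$ \medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A $\frac45$-Approximation Algorithm for MAX SAT\\ without Linear or Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several greedy algorithms for weighted MAX SAT achieve a performance guarantee of $\frac34$, while the published algorithms with a larger constant rely on semidefinite programming. We give a deterministic $\frac45$-approximation algorithm, for clauses of arbitrary length, that solves neither a linear nor a semidefinite program. It adjusts two numbers per variable by gradient steps and the power method. A randomized version finds an assignment of the same quality with high probability in a nearly linear number of arithmetic operations. The guarantee exceeds the value $0.7968$ that was until recently the best proved by any method, although it is below the $\frac56$ now known through semidefinite programming. We also strengthen the bound of Poloczek, Williamson, and Van Zuylen for one-pass, linear-time algorithms: the worst-case ratio stays $\frac34$, but the guarantee for a clause tends to one exponentially with its length.
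\end{abstract}

\section{Introduction}

An instance of the maximum satisfiability problem (MAX SAT) has boolean variables $x_1,\ldots,x_n$ and clauses $C_j$ with weights $w_j\ge 0$. A clause is a disjunction of literals, and a literal is a variable or its negation. We seek a truth assignment whose satisfied clauses have the largest possible weight. We write $\OPT$ for this weight, $W$ for the weight of all clauses, and $L$ for the total length of the clauses.

A $\rho$-approximation algorithm runs in polynomial time and satisfies weight at least $\rho\cdot\OPT$. Johnson's greedy algorithm \cite{Johnson} has performance guarantee $\frac23$ \cite{CFZ}. Yannakakis \cite{Yannakakis} and Goemans and Williamson \cite{GW94} reached $\frac34$ with linear programming. Semidefinite programming then gave $0.7584$ \cite{GW95}, $0.7846$ \cite{AW}, and $0.7968$ \cite{ABZ}. The last was the best proved guarantee from 2005 until Deng \cite{Deng} obtained $\frac56$ in December 2026. For clauses of bounded length, Steurer \cite{Steurer} showed how to solve the semidefinite relaxation approximately in nearly linear time. Brakensiek, Huang, Potechin, and Zwick \cite{BHPZ} rule out $\frac78$, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$.

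A second line of work, prompted by a question of Williamson \cite{Williamson}, asks what can be achieved without solving a relaxation. Poloczek and Schnitger \cite{PS}, Van Zuylen \cite{VZ}, and Buchbinder, Feldman, Naor, and Schwartz \cite{BFNS} obtained $\frac34$ with a single randomized pass over the variables. Poloczek, Williamson, and Van Zuylen \cite{PWZ} proved that the last two algorithms coincide, and gave a short proof that they satisfy expected weight at least
\begin{equation}\label{eq:old}
\tfrac12\OPT+\tfrac14W\ \ge\ \tfrac34\OPT .
\end{equation}
With a second pass the randomization can be removed \cite{PSWZ}. Lalani \cite{Lalani} showed that no online algorithm beats $\frac34$ when an adversary orders the variables. Paul, Poloczek, and Williamson \cite{PPW} used Trevisan's spectral algorithm \cite{Trevisan} to obtain $0.81$, but only for balanced instances in which every clause has exactly two literals. For general instances we know of no published constant above $\frac34$ that avoids semidefinite programming.

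Our main result (Theorem \ref{thm:main}) raises the guarantee in this second line of work from $\frac34$ to $\frac45$. The deterministic algorithm uses $O(n^2L\log n)$ arithmetic operations. A randomized version uses $O(L\log^5 n)$ operations and succeeds with probability at least $1-1/n$. The hidden constants are large, and we do not improve on the $\frac56$ available from semidefinite programming. Our second result (Theorem \ref{thm:online}) strengthens (\ref{eq:old}) while keeping a single pass and linear time.

The main idea is as follows. Suppose that the two literals of a clause are independently false with probabilities $\frac12+\xi_1$ and $\frac12+\xi_2$, and that with probability $\frac12$ we first reverse the signs of all the $\xi_i$. Every literal is still false with probability $\frac12$, but the clause now fails with probability $\frac14+\xi_1\xi_2$. So we give each variable two numbers: $y_i$ determines its probability of being false, and $\mu_i$ determines its perturbation. For fixed $y$, a local search finds $\mu$ whose pairwise products are almost as good as those of the optimal assignment written in $\pm1$ form. We then bound the loss by an affine function of the unknown optimal assignment. This function is small at $y$, so if the loss is large, then its gradient tells us how to move $y$ toward the optimum.

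Several ingredients come from earlier work. Rounding with a linear function of $y_i$ is from \cite{GW94}. Trading the guarantee on unit clauses against that on longer ones is used in \cite{AW,Deng}, and Deng's analysis also needs only pairwise correlations. The update of $y$ is Zinkevich's online gradient method \cite{Zinkevich}. Local search on a potential other than the objective was studied by Khanna et al.\ \cite{KMSV}; our potential is built from Stein's equation for the normal distribution \cite{Stein}. Second-order conditions yield approximation guarantees for low-rank vector relaxations in \cite{MMMO}, and steps along eigenvectors of the Hessian of a potential are used for spin glasses in \cite{JSS}. Our fast implementation adapts the trace arguments of \cite{Steurer,OSV}.

Section \ref{sec:notation} fixes notation. Section \ref{sec:alg} gives the algorithm and derives its guarantee from two lemmas, which are proved in Sections \ref{sec:pert} and \ref{sec:clause}. Section \ref{sec:online} treats the one-pass algorithm, and Section \ref{sec:conc} lists open questions.

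\section{Notation}
\label{sec:notation}

We merge repeated literals, and discard clauses that are empty, tautological, or of weight zero. We assume $2\le n\le L$ and scale the weights so that $W=1$; a random assignment shows that $\OPT\ge\frac12$. Let $x^*\in\{0,1\}^n$ be an optimal assignment, and let $z_j\in\{0,1\}$ indicate whether it satisfies $C_j$. We write $[\,\cdot\,]$ for the indicator of a condition.

In Sections \ref{sec:alg}--\ref{sec:clause} we work with only the first ten literals of each clause. This can only overestimate the probability that the clause fails. The number $z_j$ still refers to the original clause.

The letters $a,b$ denote literals. For a truth assignment or a fractional assignment $y\in[0,1]^n$, we put $y_a=y_i$ if $a$ is $x_i$, and $y_a=1-y_i$ if $a$ is $\bar x_i$. For the signed vectors $\mu$, $g$, and $\chi=2x^*-1$, negation instead changes the sign, so that $\mu_a=\pm\mu_i$.

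We use the following functions on $[0,1]$:
$$q(y)=\tfrac45-\tfrac35y,\qquad t(y)=y(1-y),\qquad u=t/q,\qquad q_\pm=q\pm\tfrac95t .$$
Direct calculation gives
\begin{equation}\label{eq:ids}
q_+=1-\frac{(1-3y)^2}5,\qquad q_-=\frac{(2-3y)^2}5,\qquad u=\frac{25}9\Big(1-q-\frac4{25q}\Big).
\end{equation}
Hence $0\le q_-\le q_+\le1$, and $u$ is concave on $[0,1]$ and increasing on $[0,\frac23]$. We also have
\begin{equation}\label{eq:usq}
u(y)^2\le 0.51\,y,
\end{equation}
because
$$0.51q^2-y(1-y)^2=(y-0.55)^2(1.07-y)+(0.0136y^2-0.0101y+0.002725)$$
and the last quadratic has negative discriminant.

Given $y\in[0,1]^n$ and a clause with $k\le10$ literals, let $q_a=q(y_a)$, $t_a=t(y_a)$, and $u_a=u(y_a)$. With $a$ ranging over the literals of the clause, put
$$S=\sum_a y_a,\qquad \Pi=\prod_a q_a,\qquad Q=\sum_a u_a^2,$$
and let $e_r$ be the $r$th elementary symmetric polynomial of the $u_a$. Sums over $a<b$ are over unordered pairs of literals of the clause. We add a subscript $j$ when the clause needs to be named. Finally, $\alpha=0.8002$ and $\eps=10^{-6}$.

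Running times count arithmetic operations on real numbers. An evaluation of the fixed function $f$ of Section \ref{sec:pert}, an explicit Gaussian integral, counts as one operation.

\section{The Algorithm and its Analysis}
\label{sec:alg}

Given $y\in[0,1]^n$ and $\mu\in[-\frac95,\frac95]^n$, we choose a uniform sign $s\in\{-1,1\}$ and then set each $x_i$ false independently with probability $q(y_i)+s\,t(y_i)\mu_i$. By (\ref{eq:ids}) this number lies in $[0,1]$. Since $q(1-y)=1-q(y)$ and $t(1-y)=t(y)$, every literal $a$ is false with probability $q_a(1+su_a\mu_a)$. Averaging over $s$ cancels the terms of odd degree, so a clause fails with probability
$$F=\Pi\sum_{|I|\text{ even}}\ \prod_{a\in I}u_a\mu_a,$$
where $I$ ranges over sets of literals of the clause.

We bound $F$ by a quadratic function of $\mu$. For $|I|\ge2$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\prod_{a\in I}\mu_a\le\Big(\frac95\Big)^{|I|-2}\frac1{|I|}\sum_{a\in I}\mu_a^2 .
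\end{equation}
Call the clause {\em active} if $k=2$, or if $3\le k\le5$ and $q_aq_b\ge\frac4{25}$ for all $a<b$. Let $\theta=1/\max(1,S)$ for an active clause and $\theta=0$ otherwise. We keep a $\theta$ fraction of each term of $F$ with $|I|=2$, and apply (\ref{eq:amgm}) to the rest of that term and to all terms with $|I|\ge4$. The coefficients of the nonconstant terms are nonnegative and sum to $\Pi\sum_{r=2,4,\ldots}(\frac95)^{r-2}e_r\le\prod_a q_+(y_a)\le1$. Summing over the clauses, we obtain
\begin{equation}\label{eq:quad}
\sum_jw_jF_j\le\sum_jw_j\Pi_j+\sum c_{ab}\,\mu_a\mu_b+\sum_i d_i\mu_i^2 .
\end{equation}
Here there are $O(L)$ coefficients $c_{ab},d_i$. They depend only on $y$, are nonnegative, and sum to at most one. The first lemma says that we can make the right side small.

\begin{lemma}\label{lem:pert}
Given such coefficients, we can find $\mu\in[-\frac95,\frac95]^n$ with
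\begin{equation}\label{eq:pert}
\sum c_{ab}\,\mu_a\mu_b+\sum_i d_i\mu_i^2\le\sum c_{ab}\Big(\frac98-2[x^*_a\ne x^*_b]\Big)+\frac78\sum_i d_i+\eps .
\end{equation}
This takes $O(n^2L\log n)$ operations deterministically, or $O(L\log^5n)$ operations with failure probability at most $\eps^2/n$.
\end{lemma}

Substituting (\ref{eq:pert}) into (\ref{eq:quad}) gives
\begin{equation}\label{eq:phi}
\sum_jw_jF_j\le\sum_jw_j\phi_j+\eps,
\end{equation}
where for each clause
$$\phi=N+\theta\Pi\sum_{a<b}u_au_b\Big(\frac14-2[x^*_a\ne x^*_b]\Big),\qquad
N=\Pi\Big(1+\frac78\sum_{r=2,4,\ldots}\Big(\frac95\Big)^{r-2}e_r\Big).$$

Next we define an affine function $\ell$ of $x\in[0,1]^n$ for each clause. Its coefficients depend only on $y$. Let $X=\sum_ax_a$, $\gamma=2\theta\Pi Q$, and
$$\psi(x)=N+\theta\Pi\sum_{a<b}u_au_b\Big(\frac14-2x_a-2x_b\Big).$$
Then set
$$\ell(x)=\begin{cases}
N+\frac45X&\text{if }k=1,\\
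\psi(x)+\alpha X&\text{if }2\le k\le9\text{ and }S<1,\\
\psi(x)+\gamma(X-1)+\alpha&\text{otherwise.}
\end{cases}$$
Let $\alpha_j=\frac45$ for a unit clause and $\alpha_j=\alpha$ for every other clause.

\begin{lemma}\label{lem:clause}
For every $y\in[0,1]^n$ and every clause $C_j$,
$$\phi_j+\alpha_jz_j\le\ell_j(x^*)\qquad\text{and}\qquad\ell_j(y)\le1 .$$
The coefficient of each variable in $\ell_j$ lies in $[-1,1]$.
\end{lemma}

We can now state the algorithm. Let $W_i$ be the weight of the (shortened) clauses in which the $i$th variable occurs. Start with $y_i=\frac12$ for all $i$, and repeat the following for $T=1/\eps^2$ rounds.
\begin{enumerate}
\item Compute the coefficients in (\ref{eq:quad}), and find $\mu$ by Lemma \ref{lem:pert}.
\item For each sign $s$, derandomize the rounding by the method of conditional expectations, and record the assignment.
\item Let $\lambda$ be the gradient of the affine function $\Lambda=\sum_jw_j\ell_j$. For each $i$ with $W_i>0$, replace $y_i$ by the point of $[0,1]$ nearest to $y_i+\eps\lambda_i/W_i$.
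\end{enumerate}
Also record an assignment that maximizes the weight of the satisfied unit clauses. Return the best assignment recorded.

We postpone the proofs of the two lemmas and first derive the guarantee.

\begin{theorem}\label{thm:main}
On every instance of weighted MAX SAT, the deterministic algorithm satisfies weight at least $\frac45\OPT$ and uses $O(n^2L\log n)$ operations. The randomized algorithm satisfies weight at least $\frac45\OPT$ with probability at least $1-1/n$ and uses $O(L\log^5n)$ operations.
\end{theorem}

\begin{proof}
The number of rounds is constant, and apart from Lemma \ref{lem:pert} a round takes $O(L)$ operations. In the randomized version, all $T$ calls to the lemma succeed with probability at least $1-1/n$; assume that they do.

Let $V=\sum_jw_j\alpha_jz_j$. By (\ref{eq:phi}) and Lemma \ref{lem:clause}, the better assignment of a round has weight at least
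$$1-\sum_jw_j\phi_j-\eps\ \ge\ 1+V-\Lambda(x^*)-\eps\ \ge\ V-\lambda\cdot(x^*-y)-\eps .$$
Since $|\lambda_i|\le W_i$, the new value $y_i'$ satisfies
$$(y_i'-x_i^*)^2\le(y_i-x_i^*)^2-\frac{2\eps\lambda_i}{W_i}(x_i^*-y_i)+\eps^2 .$$
These inequalities telescope, so the average of $\lambda_i(x_i^*-y_i)$ over the rounds is at most $W_i(\frac1{2\eps T}+\frac\eps2)=\eps W_i$. As $\sum_iW_i\le10$, some round yields weight at least $V-11\eps$.

Let $\OPT_1$ be the weight of the unit clauses satisfied by $x^*$. If $\OPT_1\ge\frac45\OPT$, the assignment recorded for the unit clauses is good enough. Otherwise $\OPT-\OPT_1\ge\frac15\OPT\ge\frac1{10}$, and
$$V-11\eps=\tfrac45\OPT+0.0002\,(\OPT-\OPT_1)-11\eps\ge\tfrac45\OPT .$$
\end{proof}

\section{Finding the Perturbation}
\label{sec:pert}

We obtain $\mu$ by clipping an approximate local minimum $g\in\mathbb R^n$ of a potential. The potential is chosen so that one first-order condition and one second-order condition add up to (\ref{eq:pert}).

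Let $G$ be a standard normal variable with density $\varphi$. Then
$$E[\min(G^2,R^2)]=1-2R\varphi(R)+2(R^2-1)\Pr[G>R].$$
Since $\varphi(1.8)<0.079$ and $\Pr[G>1.8]>0.0359$, this exceeds $0.876$ at $R=\frac95$. We can therefore fix $R<\frac95$ at which it equals $\frac78$. Let $h(r)$ be the point of $[-R,R]$ nearest to $r$, and define
$$f(r)=e^{r^2/2}\int_r^\infty\Big(h(s)^2-\frac78\Big)e^{-s^2/2}\,ds .$$
This function solves Stein's equation
\begin{equation}\label{eq:stein}
rf(r)-f'(r)=h(r)^2-\tfrac78 .
\end{equation}
The integrand is even and has integral zero over $\mathbb R$, so $f$ is odd. For $r\ge R$ we have $f(r)=(R^2-\frac78)\int_0^\infty e^{-rs-s^2/2}ds$, which is bounded together with its first two derivatives. On $[-R,R]$, equation (\ref{eq:stein}) shows that $f'$ is Lipschitz. Thus $f$ and $f'$ are bounded on $\mathbb R$, and $f'$ is Lipschitz.

Let $c_i$ be the sum of the $c_{ab}$ over the pairs that involve the $i$th variable. Put
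$$\beta_i=d_i-\tfrac12c_i,\qquad D_i=\tfrac1n+d_i+c_i,\qquad \|v\|_D^2=\sum_iD_iv_i^2 .$$
Note that $|\beta_i|\le D_i$ and $\sum_iD_i\le3$. With $\delta=\eps/20$, the potential is
$$\Phi(g)=\frac14\sum c_{ab}(g_a+g_b)^2+\sum_i\beta_i\int_0^{g_i}f(r)\,dr+\frac\delta2\|g\|_D^2 .$$
Let $H(g)$ be its Hessian. By the properties of $f$, there is an absolute constant $C\ge1$ such that for all $g,g',v$,
\begin{gather}
|v^TH(g)v|\le C\|v\|_D^2,\qquad |v^T(H(g')-H(g))v|\le C\|g'-g\|_\infty\|v\|_D^2,\label{eq:smooth}\\
\Phi(g)\ge\tfrac\delta2\|g\|_D^2-\sqrt3\,C\|g\|_D.\label{eq:coercive}
\end{gather}

\begin{lemma}\label{lem:local}
If $g\cdot\nabla\Phi(g)\le\delta$ and $\chi^TH(g)\chi\ge-10\delta$, then $\mu_i=h(g_i)$ satisfies (\ref{eq:pert}).
\end{lemma}

\begin{proof}
The function $h$ is odd and $1$-Lipschitz, so $|\mu_a+\mu_b|\le|g_a+g_b|$. Using (\ref{eq:stein}), $\chi_i^2=1$, and $\|\chi\|_D^2\le3$, we get
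\begin{align*}
11\delta&\ge g\cdot\nabla\Phi(g)-\chi^TH(g)\chi\\
&\ge\frac12\sum c_{ab}\big((\mu_a+\mu_b)^2-(\chi_a+\chi_b)^2\big)+\sum_i\beta_i\Big(\mu_i^2-\frac78\Big)-3\delta\\
&=\sum c_{ab}\Big(\mu_a\mu_b-\chi_a\chi_b-\frac18\Big)+\sum_id_i\Big(\mu_i^2-\frac78\Big)-3\delta .
\end{align*}
The lemma follows, because $\chi_a\chi_b=1-2[x_a^*\ne x_b^*]$ and $14\delta\le\eps$.
\end{proof}

The algorithm does not know $\chi$, but if the second condition fails then it can find a direction of descent. Write $H=H(g)$, and call $v$ a {\em $\nu$-direction} if
$$\|v\|_\infty\le1,\qquad\|v\|_D^2\ge\nu,\qquad v^THv\le-\tfrac\delta2\|v\|_D^2 .$$

\begin{lemma}\label{lem:dir}
Suppose $\chi^TH\chi<-10\delta$. Then a $\frac1n$-direction can be found deterministically in $O(nL\log n)$ operations. For any constant $c$, an $\Omega(1/\log^2n)$-direction can be found in $O(L\log^3n)$ operations with probability at least $1-n^{-c}$.
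\end{lemma}

\proofof{Lemma \ref{lem:pert}}
Start at $g=0$, where $\Phi=0$. Every move will decrease $\Phi$. By (\ref{eq:coercive}), we then always have $\|g\|_D^2\le12C^2/\delta^2$, and the total decrease is $O(1)$.

If $g\cdot\nabla\Phi(g)>\delta$, replace $g$ by $(1-\eta)g$ with $\eta=\delta^3/(12C^3)$. By (\ref{eq:smooth}), $\Phi$ falls by at least $\eta\delta-\frac C2\eta^2\|g\|_D^2\ge\eta\delta/2$.

Otherwise run the procedure of Lemma \ref{lem:dir}. If it produces a $\nu$-direction $v$, choose the sign of $v$ so that $v\cdot\nabla\Phi(g)\le0$, and replace $g$ by $g+\eta'v$ with $\eta'=\delta/(4C)$. By (\ref{eq:smooth}), the second derivative in direction $v$ is at most $-\frac\delta4\|v\|_D^2$ along the whole segment. So $\Phi$ falls by at least $\eta'^2\delta\nu/8$. If no direction is produced, stop and return $\mu_i=h(g_i)$. Unless the randomized procedure has failed, Lemma \ref{lem:local} applies.

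There are $O(1/\nu)$ moves, which gives the stated operation counts. A union bound with $c$ large enough gives the failure probability.
\qed

\proofof{Lemma \ref{lem:dir}}
Let $\sigma=\delta/C$, let $D$ be the diagonal matrix of the $D_i$, and write $D(J)=\sum_{i\in J}D_i$. Consider any set $U$ of coordinates whose complement has $D(\bar U)\le\sigma^2/12$. Let $\chi_U$ be $\chi$ with the entries outside $U$ set to zero. By (\ref{eq:smooth}),
$$\chi_U^TH\chi_U\le\chi^TH\chi+C\|\chi-\chi_U\|_D\|\chi+\chi_U\|_D\le-9\delta .$$
Let $M$ be the principal submatrix on $U$ of $I-D^{-1/2}HD^{-1/2}/C$. Its eigenvalues lie in $[0,2]$, and since $\|\chi_U\|_D^2\le3$, the largest is at least $1+3\sigma$.

Choose an integer $p=O(\log n)$ with $2n^2\big(\frac{1+2\sigma}{1+3\sigma}\big)^{2p}\le\frac\sigma3$. For $\zeta\in\mathbb R^U$ with $\|\zeta\|^2\le n$, let $v=D^{-1/2}M^p\zeta$, extended by zeros. It can be computed in $O(L\log n)$ operations. We claim that
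\begin{equation}\label{eq:power}
\|v\|_D^2\ge\frac{(1+3\sigma)^{2p}}{2n}\quad\Longrightarrow\quad v^THv\le-\delta\|v\|_D^2 .
\end{equation}
Indeed, the part of $M^p\zeta$ belonging to eigenvalues below $1+2\sigma$ has squared norm at most $n(1+2\sigma)^{2p}\le\frac\sigma3\|v\|_D^2$. Hence $v^THv/\|v\|_D^2\le-2\delta(1-\frac\sigma3)+\frac{C\sigma}3\le-\delta$.

For the deterministic procedure, let $U$ contain all coordinates and try each standard basis vector as $\zeta$. One of them has squared inner product at least $1/n$ with a top unit eigenvector, so (\ref{eq:power}) applies to it. Scaling $v$ so that $\|v\|_\infty=1$ gives a $\frac1n$-direction, because $D_i\ge\frac1n$.

The randomized procedure starts with all coordinates in $U$ and makes $K=O(\log^2n)$ trials. In a trial, draw $\zeta$ uniformly from $\{-1,1\}^U$ and compute $v$. If $v=0$ or $v^THv>-\delta\|v\|_D^2$, the trial ends. Otherwise let $\rho>0$ be the largest number for which $J=\{i:|v_i|\ge\rho\}$ satisfies
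$$\sum_{i\in J}D_iv_i^2\ge\frac{\sigma^2}{16}\|v\|_D^2 .$$
Let $v'$ be $v$ clipped to $[-\rho,\rho]$. The maximality of $\rho$ gives $\|v-v'\|_D\le\frac\sigma4\|v\|_D$, and so
$$v'^THv'\le\Big(-\delta+\frac{C\sigma}2\Big)\|v\|_D^2\le-\frac\delta2\|v'\|_D^2 .$$
Thus $v'/\rho$ is a $D(J)$-direction. We return it if $D(J)\ge\sigma^2/(12K)$, and otherwise delete $J$ from $U$. In this way $D(\bar U)\le\sigma^2/12$ holds throughout.

To see that some trial returns, we follow $\tau=\mathrm{tr}(M^{2p})$, which satisfies $(1+3\sigma)^{2p}\le\tau\le n4^p$. Call a trial {\em good} if
$$\|v\|_D^2\ge\tau/2\qquad\text{and}\qquad D_iv_i^2\le2\ln(48n)\,(M^{2p})_{ii}\ \text{ for all }i\in U .$$
We have $E\|v\|_D^2=\tau$ and $E\|v\|_D^4\le3\tau^2$, so the first event has probability at least $\frac1{12}$ by the Paley--Zygmund inequality. The second fails with probability at most $\frac1{24}$ by Hoeffding's inequality. So each trial is good with probability at least $\frac1{24}$, whatever happened before. By (\ref{eq:power}), a good trial constructs a set $J$, and this set has
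$$\sum_{i\in J}(M^{2p})_{ii}\ge\frac{\sigma^2\tau}{64\ln(48n)} .$$

Deleting a set $J$ leaves a new value of $\tau$ that is at most $\sum_{i\in U\setminus J}(M^{2p})_{ii}$. To see this, sum Jensen's inequality $(\omega^TM\omega)^{2p}\le\omega^TM^{2p}\omega$ over an orthonormal eigenbasis of the smaller submatrix. Hence $\tau$ never increases, and each good trial that does not return multiplies it by $1-\Omega(1/\log n)$. There can be only $O(\log^2n)$ such trials. If the constant in $K$ is large enough, a Chernoff bound shows that some trial returns with probability at least $1-n^{-c}$.
\qed

\section{The Bound for a Single Clause}
\label{sec:clause}

\proofof{Lemma \ref{lem:clause}}
For a unit clause, $\phi=N=q_a$ and $z=x_a^*$, and $\ell(y)=\frac45+\frac15y_a\le1$. So assume $k\ge2$. By (\ref{eq:usq}),
\begin{equation}\label{eq:gamma}
\gamma\le1.02\,\theta S\Pi\le1.02\,\Pi<\alpha .
\end{equation}
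The coefficient of $x_a$ in $\psi$ is $-2\theta\Pi u_a\sum_{b\ne a}u_b$. It lies in $[-\frac12,0]$, since $\Pi u_au_b\le t_at_b\le\frac1{16}$ and $\theta=0$ for $k>5$. So the coefficients of $\ell$ lie in $[-1,1]$.

For $k=10$ the first inequality is immediate, as $\phi=N$ and $\ell=N+\alpha$. For $k\le9$, let $X=\sum_ax_a^*$, so that $z=\min(1,X)$. We have $[x_a^*\ne x_b^*]=x_a^*+x_b^*-2x_a^*x_b^*$ and
$$2\sum_{a<b}u_au_bx_a^*x_b^*\le\sum_{a<b}(u_a^2+u_b^2)x_a^*x_b^*\le(X-z)Q .$$
Hence $\phi+\alpha z\le\psi(x^*)+\gamma X+(\alpha-\gamma)z$. Bounding $z$ by $X$ if $S<1$, and by $1$ otherwise, gives $\ell(x^*)$.

It remains to show that $\ell(y)\le1$. Since $1-\alpha=0.1998$, this is exactly the content of the next two lemmas.
\qed

\medskip
In both lemmas, $\bar y=S/k$, and $\bar q,\bar t,\bar u,\bar q_\pm$ are the values of our functions at $\bar y$. The AM--GM inequality, Maclaurin's inequality, and the concavity of $u$ give
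\begin{equation}\label{eq:sym}
\Pi\le\bar q^{\,k},\qquad e_r\le\binom kr\bar u^{\,r}.
\end{equation}
For $S<1$ we use an {\em endpoint test}: a convex function of $S\in[0,1]$ that is at most $1$ at $S=0$ and at most $0.1998$ at $S=1$ is at most $1-\alpha S$. Recall that a product of nonnegative, nonincreasing, convex functions is convex.

\begin{lemma}\label{lem:active}
For an active clause, $\psi(y)+\gamma(S-1)\le0.1998$ if $S\ge1$, and $\psi(y)\le1-\alpha S$ if $S<1$.
\end{lemma}

\begin{proof}
Let $U=\sum_au_a$ and $r_a=u_a(U-u_a)$, so that $\sum_ar_a=2e_2$. We have $r_a-r_b=(u_a-u_b)(U-u_a-u_b)$, which is zero if $k=2$. By (\ref{eq:ids}),
$$u_a-u_b=\frac53(y_a-y_b)\Big(1-\frac4{25q_aq_b}\Big).$$
So $(r_a-r_b)(y_a-y_b)\ge0$ in every active clause, and Chebyshev's sum inequality gives
$$\sum_{a<b}u_au_b(y_a+y_b)=\sum_ay_ar_a\ge\frac{2S}k\,e_2 .$$
Therefore $\psi(y)\le N+\theta\Pi e_2(\frac14-\frac{4S}k)$, where $N=\Pi(1+\frac78e_2+2.835e_4)$. Using (\ref{eq:gamma}), the quantity that we must bound is at most
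$$Y=\Pi\Big(1+\Big(\frac98-\frac4k\Big)e_2+2.835\,e_4\Big)+
\begin{cases}1.02\,(S-1)\Pi&\text{if }S\ge1,\\[2pt] \frac4k(1-S)\Pi e_2&\text{if }S<1.\end{cases}$$

\smallskip\noindent{\em Two literals.}
Let $s=|S-1|$. Let $p=(1-y_a)(1-y_b)$ if $S\ge1$, and $p=y_ay_b$ if $S<1$. In both cases $\Pi e_2=t_at_b=p(p+s)$. Note that $0.36p-\frac78p^2\le0.0371$ for all $p$.

If $S\ge1$, then $\Pi=0.16-0.12s+0.36p$, and
$$Y=0.16+0.36p-\tfrac78p^2+s\,(0.0432-0.1224s-0.5078p).$$
For $p\ge0.09$ the last term is at most zero, so $Y\le0.1971$. For $p<0.09$ the last term is at most $0.0039$, so $Y\le0.16+0.0324+0.0039<0.1971$.

If $S<1$, then $\Pi=0.16+0.48s+0.36p$. Since $p^2\le t_at_b\le\frac1{16}$, we get $Y\le0.1971+0.605s\le1-\alpha S$.

\smallskip\noindent{\em Three literals.}
Here $e_2$ has coefficient $-\frac5{24}$, so we need a lower bound on it. Let $\rho=\Pi/\bar q^{\,3}\in(0,1]$. Since $\sum_a1/q_a\le3\bar q^{\,2}/\Pi$, equation (\ref{eq:ids}) gives $U\ge3\bar u-\frac4{3\bar q}(\frac1\rho-1)$. Together with $U^2\ge9\bar u^2+6\bar u(U-3\bar u)$ and (\ref{eq:usq}), this yields
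$$2e_2=U^2-Q\ge9\bar u^2-\frac{8\bar u}{\bar q}\Big(\frac1\rho-1\Big)-0.51S .$$
For $S<1$ we also have $\frac43e_2\le4u(\frac13)^2<0.55$. It follows that
$$Y\le\rho Z+(1-\rho)\,\tfrac56\,\bar q\,\bar t,\qquad Z=\bar q^{\,3}(1+0.053125\,S+\kappa)-\tfrac{15}{16}\,\bar q\,\bar t^{\,2},$$
where $\kappa=1.02(S-1)$ if $S\ge1$, and $\kappa=0.55(1-S)$ if $S<1$. As $\frac56\bar q\bar t\le\frac16$, it suffices to bound $Z$.

Suppose $S=1+s\ge1$. The first term of $Z$ is $0.216(1-\frac s3)^3(1.053125+1.073125s)$. For $s\ge0.6$ it is decreasing and less than $0.188$. For $s\le0.6$ we use $(1-\frac s3)^3\le e^{-s}$ and
$$1.053125+1.073125s\le1.0534\,(1+s+s^2/2)\le1.0534\,e^s,$$
where the first inequality follows from the discriminant. So the first term is at most $0.22754$. In this range $\bar y\in[\frac13,\frac8{15}]$. The function $qt^2$ is log-concave and is at least $\frac4{135}$ at both endpoints. Hence $Z\le0.22754-\frac1{36}<0.1998$.

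Suppose $S<1$. Then $\bar q\ge0.6$ and $\bar t\ge2S/9$, so $\frac{15}{16}\bar q\bar t^{\,2}\ge S^2/36\ge(2S-1)/36$. Thus
$$Z\le\bar q^{\,3}\big(1.053125+0.55(1-S)\big)-\frac{2S-1}{36}.$$
The right side is convex, is less than $0.85$ at $S=0$, and is less than $0.1997$ at $S=1$. The endpoint test applies.

\smallskip\noindent{\em Four or five literals.}
Now all coefficients are positive, so we can use (\ref{eq:sym}). For $S\ge1$ it gives
\begin{align*}
Y&\le\bar q^{\,4}(4.08\bar y-0.02)+0.75\,\bar q^{\,2}\bar t^{\,2}+2.835\,\bar t^{\,4}&&(k=4),\\
Y&\le\bar q^{\,5}(5.1\bar y-0.02)+3.25\,\bar q^{\,3}\bar t^{\,2}+14.175\,\bar q\,\bar t^{\,4}&&(k=5).
\end{align*}
Each term is log-concave, and hence unimodal, for $\bar y\in[\frac1k,1]$. For $k=4$ the three terms peak at $\frac{23}{85}$, $\frac{7-\sqrt{13}}9$, and $\frac12$. For $k=5$ the first two peak at $\frac{23}{102}$ and $\frac13$. The third increases up to $\frac13$, and beyond that point we use $\bar q\le0.6$ and $\bar t\le\frac14$. Evaluating each term at its peak or at the appropriate endpoint gives the following upper bounds.
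$$\begin{array}{c|c|ccc|c}
k&\bar y&\text{first}&\text{second}&\text{third}&\text{sum}\\\hline
4&[1/4,\,1/3]&0.1793&0.0134&0.0070&0.1997\\
4&[1/3,\,1]&0.1737&0.0137&0.0111&0.1985\\
5&[1/5,\,3/10]&0.1467&0.0347&0.0171&0.1985\\
5&[3/10,\,1/3]&0.1384&0.0347&0.0208&0.1939\\
5&[1/3,\,1]&0.1307&0.0347&0.0333&0.1987
\end{array}$$

For $S<1$ we have $\bar u\le u_0=u(\frac1k)$, which is $\frac{15}{52}$ for $k=4$ and $\frac4{17}$ for $k=5$. In both cases $\frac4k\binom k2u_0^2\le\frac12$. So
$$Y\le\bar q^{\,k}\Big(B+\frac{1-S}2\Big),\qquad B=1+\Big(\frac98-\frac4k\Big)\binom k2u_0^2+2.835\binom k4u_0^4<1.23 .$$
This bound is convex in $S$ and less than $1$ at $S=0$. At $S=1$ it equals the expression tabulated above at $\bar y=\frac1k$. The endpoint test applies.
\end{proof}

For an inactive clause, $\psi=N$ and $\gamma=0$.

\begin{lemma}\label{lem:inactive}
For an inactive clause with $k\ge3$, we have $N\le0.1998$ if $S\ge1$ or $k=10$, and $N\le1-\alpha S$ otherwise.
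\end{lemma}

\begin{proof}
Since $\frac78\cdot\frac{25}{81}=\frac{175}{648}$, the definition of $N$ can be rewritten as
\begin{equation}\label{eq:N}
N=\frac{473}{648}\,\Pi+\frac{175}{1296}\Big(\prod_aq_+(y_a)+\prod_aq_-(y_a)\Big).
\end{equation}
The two coefficients are less than $0.73$ and $0.1351$.

If $k\le5$, some pair has $q_aq_b<0.16$, and so $\Pi\le0.128$. Because $0\le q_\pm\le1$ and $q_++q_-=2q$, the two products in (\ref{eq:N}) sum to at most $4q_aq_b<0.64$. Hence $N<0.18$.

If $k\ge6$, applying (\ref{eq:sym}) to the definition of $N$ shows that $N$ is largest when all $y_a$ equal $\bar y$. Thus
\begin{equation}\label{eq:long}
N\le0.73\,\bar q^{\,k}+0.1351\,\bar q_+^{\,k}+0.1351\,\bar q_-^{\,k}.
\end{equation}
For $\bar y\ge\frac16$ we lower the exponent to six. The function $q$ decreases, $q_+$ increases on $[0,\frac13]$, and $q_-\le0.45$ on $[\frac16,1]$. This gives the following upper bounds.
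$$\begin{array}{c|ccc|c}
\bar y&\text{first}&\text{second}&\text{third}&\text{sum}\\\hline
{[1/6,\,1/5]}&0.0859&0.1112&0.0012&0.1983\\
{[1/5,\,1/4]}&0.0722&0.1253&0.0012&0.1987\\
{[1/4,\,1]}&0.0551&0.1351&0.0012&0.1914
\end{array}$$
Next suppose $\bar y<\frac16$, and that $S\ge1$ or $k=10$. Then $k\ge7$, so $\bar q_+^{\,k}\le0.95^7<0.7$. Also $\bar q_-^{\,k}\le\bar q^{\,k}\le0.8^ke^{-3S/4}<0.11$. So the right side of (\ref{eq:long}) is less than $0.19$.

Finally, for $S<1$ we bound $\bar q_+$ by $q_+(\frac1k)$ in (\ref{eq:long}). The result is convex in $S$ and less than $1$ at $S=0$. At $S=1$ it is at most $0.1998$ by the cases just treated. The endpoint test applies.
\end{proof}

\section{Another One-Pass Algorithm}
\label{sec:online}

Charging the loss to an affine function of $x^*$ also improves (\ref{eq:old}) in its original setting. The variables are set in a given order, and clauses are no longer shortened. When it sets $x_i$, the algorithm looks only at the clauses that contain this variable and are not yet satisfied. For each it uses the weight, the sign of $x_i$, and the number $k$ of unset literals, counting that of $x_i$.

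Let $B_k=(\frac34)^k$ for $k\ge0$ and $A_k=r_kB_k$ for $k\ge1$, where $r_1=\frac13$ and
$$r_k=\max_{y\in\mathbb R}\Big(1-\frac{2y}3\Big)\big(r_{k-1}+(1-r_{k-1})y\big)=\frac{(3-r_{k-1})^2}{24(1-r_{k-1})} .$$
This map is increasing on $[0,1)$, sends $\frac13$ to $\frac49$, and fixes $\frac35$. Hence $\frac13\le r_k\le\frac35$. Put $p(y)=\frac34-\frac y2$, and define
$$\lambda_1(y)=\tfrac12,\qquad\lambda_k(y)=p(y)(B_{k-1}-A_{k-1})\quad(k\ge2).$$

To set $x_i$, form the affine, nonincreasing function
$$\Delta(y)=\sum_{C_j\ni x_i}w_j\lambda_{k}(y)-\sum_{C_j\ni\bar x_i}w_j\lambda_{k}(1-y),$$
where the sums are over clauses not yet satisfied, each with its own current $k$. Let $y_i=1$ if $\Delta(1)\ge0$. Otherwise let $y_i=0$ if $\Delta(0)\le0$, and let $y_i$ be the root of $\Delta$ in the remaining case. Then set $x_i$ false with probability $p(y_i)$. The whole pass takes $O(L)$ operations. On clauses of length at most two, this is Van Zuylen's rule \cite{VZ} with the probability clipped to $[\frac14,\frac34]$.

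\begin{theorem}\label{thm:online}
Let $k_j$ be the length of $C_j$. For every order of the variables, the expected satisfied weight is at least
$$\sum_{j:\,z_j=1}w_j(1-A_{k_j})+\sum_{j:\,z_j=0}w_j(1-B_{k_j}).$$
\end{theorem}

The bound (\ref{eq:old}) has the same form with coefficients $\frac34$ and $\frac14$. Here $1-B_k>\frac14$ for all $k\ge2$. For $k=1,\ldots,5$ the numbers $1-A_k$ are at least $0.75$, $0.75$, $0.793$, $0.837$, and $0.874$, and in general $1-A_k\ge1-\frac35(\frac34)^k$.

\medskip
\begin{proof}
Give each clause a charge. A satisfied clause has charge $0$. Any other clause, with $k$ unset literals, has charge $A_k$ if $x^*$ makes one of these literals true, and $B_k$ otherwise. At the end the weighted total charge is the unsatisfied weight. So it suffices to show that its expectation never increases.

For $y\in[0,1]$ we have
\begin{align*}
p(y)B_{k-1}&\le A_k+\lambda_k(y)(1-y),\\
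p(y)A_{k-1}&\le A_k-\lambda_k(y)\,y\qquad(k\ge2),\\
p(y)B_{k-1}&\le B_k-\lambda_k(y)\,y .
\end{align*}
For $k=1$ the first and third are identities. For $k\ge2$ the first two both say that $p(y)(yB_{k-1}+(1-y)A_{k-1})\le A_k$, which holds by the definition of $r_k$. The third says that $\lambda_k(y)y\le\frac12B_{k-1}y$, which holds since $p\le\frac34$ and $r_{k-1}\ge\frac13$.

Consider a clause that is not yet satisfied and contains a literal $a$ of the current variable. This literal becomes false with probability $p(y_a)$. We use the first inequality if $x_a^*=1$, the second if $x_a^*=0$ and $x^*$ makes a later literal true, and the third otherwise. In each case the expected charge rises by at most $\lambda_k(y_a)(x_a^*-y_a)$. The weighted sum of these bounds is $\Delta(y_i)(x_i^*-y_i)$, which is at most zero by the choice of $y_i$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We took $q$ linear and $t$ quadratic so that the inequalities of Section \ref{sec:clause} can be checked by hand. We do not know the best guarantee obtainable with two numbers per variable, or whether it reaches the $\frac56$ of \cite{Deng}. Randomization enters Theorem \ref{thm:main} only through the starting vectors of the power method, and it would be interesting to obtain $\frac45$ deterministically in nearly linear time. Finally, we do not know whether the coefficients in Theorem \ref{thm:online} for $k\ge3$ are the best possible for a one-pass algorithm that retains (\ref{eq:old}).

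\end{document}
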